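# The system size cannot be removed from the area law for globally metastable states

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum state is *globally metastable* if it is almost stationary under a Gibbs sampler, and *locally metastable* if it is almost stationary under each single-site term of the sampler. The known area law for globally metastable states has an error that grows with the number $n$ of qubits. Bergamaschi recently removed $n$ from the error under the local hypothesis. We show that in three dimensions this is impossible under the global hypothesis.

1. For every even $r\ge2$ and small $\delta>0$, we construct finite-range commuting Hamiltonians in which a region of $r+2$ qubits is attached to the rest by terms of total norm at most $\delta/\beta$. In a state with stationarity error $2n^{-1+\delta}$, this region nevertheless shares $r$ nearly perfect Bell pairs with its complement.
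2. The state is a time average of the sampler, started from a state that obeys the area law. Averaging for time $n^{1-\delta}$ therefore need not produce local metastability, and the true Hamiltonian can fail the stationarity test.
3. The exponent is optimal: stationarity error $n^{-1-\delta}$ restores the area law on fixed regions, for all lattice Hamiltonians.

The interaction range and the inverse temperature $\beta$ in the examples depend on $r$ and $\delta$, but not on $n$. The examples are not translation invariant.

## 1 Introduction

In a Gibbs state, the mutual information between a region and its complement is at most $2\beta$ times the norm of the interaction between them [WVHC08]. Gibbs states can take very long to reach, so one would like this *thermal area law* to cover the states that a heat bath actually produces.

Bergamaschi, Chen and Vazirani [BCV25] proved such an extension for approximately stationary states of the Gibbs sampler of [CKG23]. Their error term contains the size of the whole system, even when the region has only a few qubits. Bergamaschi [Ber26] obtained a bound free of the system size, assuming approximate stationarity separately at each site of the region. The same site-by-site assumption underlies the use of the stationarity test there to learn Hamiltonians from metastable states.

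One might expect the change of hypothesis to be a technical convenience, since the dynamics is local and conserves nothing. We show that it is necessary. A three-dimensional system can store a nearly extensive amount of free energy and deliver it steadily to one place. There it can drive a small machine that keeps Bell pairs alive across an arbitrarily weak boundary.

### 1.1 A threshold for the area law

**Setup.** A lattice Hamiltonian is a sum $H=\sum_\gamma h_\gamma P_\gamma$ of Pauli strings of bounded diameter on $n$ sites of $\mathbb Z^D$, with $|h_\gamma|\le1$. Let $\mathcal L=\sum_i\mathcal L_i$ be the Lindbladian of [CKG23] in the form used in [Ber26]: single-qubit Pauli jumps, the shifted Metropolis weight, and energy width $1/\beta$. We write $\partial_{\mathsf A}H$ for the sum of the terms meeting both $\mathsf A$ and its complement $\bar{\mathsf A}$. Logarithms are natural.

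A state $\sigma$ is *$\epsilon$-globally metastable* if $\|\mathcal L[\sigma]\|_1\le\epsilon$, and *$\epsilon$-locally metastable* if $\|\mathcal L_i[\sigma]\|_1\le\epsilon$ for all $i$. For any initial state, the time average
$$\bar\sigma_T=\frac1T\int_0^Te^{t\mathcal L}[\sigma_0]\,dt$$
is $(2/T)$-globally metastable. The generator in [BCV25] also contains $-\mathrm i[H,\cdot]$, and our results hold with or without this term.

The two known area laws, [BCV25, Theorem II.1] and [Ber26, Theorem 1.12], are
$$\mathsf I(\mathsf A:\bar{\mathsf A})_\sigma\le2\beta\|\partial_{\mathsf A}H\|+n^2e^{\mu|\mathsf A|}\epsilon^\lambda\qquad\text{if }\|\mathcal L[\sigma]\|_1\le\epsilon,\tag{1}$$
$$\mathsf I(\mathsf A:\bar{\mathsf A})_\sigma\le2\beta\|\partial_{\mathsf A}H\|+e^{\mu|\mathsf A|}\epsilon^\lambda\qquad\text{if }\max_{i\in\mathsf A}\|\mathcal L_i[\sigma]\|_1\le\epsilon.\tag{2}$$
Here $\mu,\lambda>0$ depend on $\beta$ and the locality parameters. Our main result is that the conclusion of (2) fails under the hypothesis of (1).

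> **Theorem 1.1 (Bell pairs across a weak boundary).** Fix an even $r\ge2$ and $\delta\in(0,1/2)$. There are constants $R,\beta_0,T_0$ with the following property. For every $\beta\ge\beta_0$ and every sufficiently large cube of $n$ sites in $\mathbb Z^3$, there are a lattice Hamiltonian $H$ with commuting terms of diameter at most $R$, a region $\mathsf A$ of $r+2$ qubits, and a state $\sigma_0$ such that:
>
> 1. $\beta\|\partial_{\mathsf A}H\|\le\delta$ and $\mathsf I(\mathsf A:\bar{\mathsf A})_{\sigma_0}\le2\delta$.
> 2. For every $T\in[T_0,n^{1-\delta}]$,
> $$\mathsf I(\mathsf A:\bar{\mathsf A})_{\bar\sigma_T}\ge2r\ln2-\delta .$$
> Moreover, a channel acting only on $\bar{\mathsf A}$ turns $\bar\sigma_T$ into $r$ encoded Bell pairs across the cut, with fidelity at least $1-\delta$.

No state has mutual information above $2(r+2)\ln2$, so the violation is nearly the largest possible. It can also be detected locally.

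**Corollary 1.2 (The true Hamiltonian fails the stationarity test).** In Theorem 1.1 there is $c_*>0$, independent of $n$, such that the following holds for every $T\in[T_0,n^{1-\delta}]$. Some site $i\in\mathsf A$ and some observable $O$ of norm at most one, supported within a bounded distance of $\mathsf A$, satisfy
$$\big|\operatorname{tr}[\bar\sigma_T\,\mathcal L_i^\dagger[O]]\big|\ge c_* .$$

Thus the preparation time for locally metastable states in [Ber26, Lemma 1.7] must grow almost linearly with $n$ in the worst case. The following converse is assembled from results of [BCV25, Ber26].

**Proposition 1.3 (The exponent is optimal).** Fix $\beta,\delta>0$, the dimension and the interaction range. For large $n$ and any lattice Hamiltonian, commuting or not, every $n^{-1-\delta}$-globally metastable state is $n^{-\delta/3}$-locally metastable. It therefore satisfies (2) with $\epsilon=n^{-\delta/3}$.

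So, over all three-dimensional lattice Hamiltonians and temperatures, the hypothesis $\|\mathcal L[\sigma]\|_1\le n^{-\alpha}$ guarantees the area law on fixed regions as $n\to\infty$ for every $\alpha>1$, and for no $\alpha<1$.

### 1.2 Discussion and related work

**Earlier obstructions.** Example II.1 of [BCV25] stores correlated bits in Ising patches on the two sides of a cut. Its regions must grow as $\epsilon\to0$, and its correlations are supplied by the initial state. It limits the dependence of the error on $|\mathsf A|$, but is consistent with a bound independent of $n$. In Theorem 1.1 the region is fixed, and the sampler creates the entanglement.

**Learning from metastable states.** The site-by-site hypothesis is used for learning in [Ber26, Yan26]. Wang, Ye and Chen [WYC26] treat both hypotheses. Under the global one their accuracy floor contains a power of $n$, and they ask whether it is needed. Corollary 1.2 and inequality (13) below show that it is needed in the reduction from global metastability to approximate detailed balance. We do not prove a lower bound against all learning algorithms.

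**Classical antecedents.** Holley and Stroock [HS77] proved that in one and two dimensions every stationary measure of a finite-range stochastic Ising model is a Gibbs state. This is our reason for working in three dimensions. Our analysis borrows the entropy and two-block methods of hydrodynamic limits [GPV88, Yau91], the cut-width bound for Glauber dynamics [BKMP05], and the idea of embedding a transient tree in $\mathbb Z^3$ [DS84].

That dissipation can amplify a weak signal is familiar from kinetic proofreading and chemical sensing [Hop74, GtW14]. Machines that sustain entanglement using two baths at different temperatures appear in [BHBH15]. Here there is a single bath, and the fuel is held inside the lattice by bounded interactions.

**Open questions.** Our interaction range grows with $r$, so the theorem concerns the boundary norm appearing in (1) and (2). Can a Hamiltonian of fixed range violate the geometric bound $\mathsf I=O(\ell^2)$ on cubes of side $\ell$, if $\epsilon\to0$ before $\ell\to\infty$? Can the example be made translation invariant?

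### 1.3 Technical overview

A failure of detailed balance alone would not prove Theorem 1.1, because the area law has slack. We need a power source of accurately known strength that lasts far beyond the time $n^{1/3}$ needed to cross the system. We also need a mechanism that converts the power into entanglement.

**A battery.** We put a rotor on each edge of a tree. The angles meeting at a vertex add up to a charge, and turning a rotor moves charge along its edge. Charge is lost only by crossing an energy barrier. Each rotor consists of $m$ Ising sheets of width $w$. Turning it costs $O(\sqrt m\,w)$, whereas the barrier has height $\Omega(mw)$.

**Controlling leaks out of equilibrium.** Equilibrium estimates do not bound the leaks in the evolving state. We bound them by the local dissipation, at the price of a slowly growing factor. To absorb this factor, gears halve the voltage at each level of the tree.

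**A reader.** The root of the tree drives a counter, which drifts left or right according to the sign of a weakly coupled parity. We use $2r$ batteries and counters to read the Bell parities of two error-detecting code blocks, one of which is $\mathsf A$. Once the complement knows these parities, it is entangled with $\mathsf A$.

**Organization.** Section 2 reduces the dynamics to a Markov chain, and Section 3 gives the construction. Section 4 bounds the dissipation, and Section 5 computes the voltage at the root. Section 6 proves Theorem 1.1 and Corollary 1.2. Appendix A proves Proposition 1.3.

## 2 Preliminaries

Our Hamiltonian will be diagonal in an orthonormal basis $\{|x\rangle\}$ that every single-qubit Pauli $P$ permutes up to phases. We call $x$ a configuration and $x\mapsto Px$ a move. Write $\beta H|x\rangle=E(x)|x\rangle$ and $\rho(x)\propto e^{-E(x)}$.

**Lemma 2.1.** For such a Hamiltonian, $\mathcal L$ preserves diagonal states. On them it is the Markov chain in which each move occurs at rate $\kappa_P(x)=\kappa(E(Px)-E(x))$, where
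$$\kappa(\Delta)=\mathbb E\min\{1,e^{-\Delta-G-1/2}\},\qquad G\sim\mathcal N(0,1).$$
The function $\kappa$ is smooth, satisfies $\kappa(-\Delta)=e^\Delta\kappa(\Delta)$, and lies between $\frac12\min\{1,e^{-\Delta}\}$ and $\min\{1,e^{-\Delta}\}$.

*Proof.* The filtered jump is
$$\hat P(\omega)=\sum_x\hat f\big(\omega-\beta^{-1}(E(Px)-E(x))\big)\,P|x\rangle\langle x|,$$
where $\hat f^2$ is the centered Gaussian density of variance $\beta^{-2}$. So $\hat P(\omega)^\dagger\hat P(\omega)$ and the coherent term are diagonal. Integrating against the weight $\min\{1,e^{-\beta\omega-1/2}\}$ gives the stated rate.

With $\Phi$ the normal distribution function, $\kappa(\Delta)=\Phi(-\Delta-\frac12)+e^{-\Delta}\Phi(\Delta-\frac12)$. This gives smoothness and the symmetry. The bounds follow because $\kappa$ is decreasing, $\kappa\le1$ and $\kappa(0)>1/2$. ∎

For a distribution $\nu$, write $\nu(F)$ for the expectation of $F$, and put $\psi=\sqrt{\nu/\rho}$. Norms of functions are in $L^2(\rho)$, and $\nabla_PF(x)=F(Px)-F(x)$. The *dissipation* on a set $S$ of qubits is
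$$\mathcal E_S(\nu)=\frac12\sum_{P\text{ on }S}\sum_x\rho(x)\kappa_P(x)\,(\nabla_P\psi(x))^2 .$$
It is convex in $\nu$. We write $\mathcal E$ when $S$ is the whole system, and $D(\cdot\|\cdot)$ for relative entropy.

## 3 The construction

### 3.1 Parameters

Put $J=\delta/(2r)$. Choose integers $B$, $m$ (odd), $k_0$, $L$ (even) and $\Lambda$ in this order, each sufficiently large in terms of $r,\delta$ and its predecessors. Only a depth parameter $K$ will grow with $n$. Set
$$M=2B,\qquad b=B^2,\qquad w_k=\lceil km^{-3/4}\rceil,\qquad\ell_k=\lceil M^k/w_k\rceil,\qquad\zeta^\phi=e^{2\pi\mathrm i\phi/m}.$$

Positive constants $C,c$ depend at most on $B$. Constants $C_m$ and $C_L$ may depend on everything chosen up to $m$ and up to $L$, respectively. The symbol $\Xi_k$ denotes a quantity of the form $C_me^{C\sqrt m\,w_k}$. All of these may change from line to line. Only finitely many instances occur, so our choices of $m$ and $k_0$ ensure that, for all $k\ge k_0$,
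$$w_k\ge m,\qquad\Xi_k\le2^{k/2},\qquad C_me^{-cmw_k}\le M^{-100k}.\tag{3}$$

The system consists of $2r$ batteries, $2r$ counters and one probe. Battery and counter qubits enter the Hamiltonian only through Pauli $Z$, and we call them spins.

### 3.2 A battery

**The tree.** For $k_0\le k\le K$ there are $b^{k-k_0}$ *cables* of level $k$, each a path of $\ell_k$ vertices. For $k<K$, the last vertex of a level-$k$ cable is the parent of the first vertices of $b$ cables of level $k+1$. A root $o$ of level $k_0$, called the *port*, is the parent of the first vertex of the first cable.

An edge $e$ from a parent $u$ to a child $v$ has the level of $v$. Its *gear ratio* is $g_e=2$ if $u$ and $v$ have different levels, and $g_e=1$ otherwise. A vertex of level $k$ has *voltage* $\alpha_v=2^{-k}$. Thus $\alpha_u=g_e\alpha_v$.

**The rotors.** An edge of level $k$ carries $m$ *sheets*, indexed by $l\in\mathbb Z_m$. Each sheet is a $w_k\times w_k$ grid of $\pm1$ spins. A nearest-neighbor bond of a sheet is *broken* if its spins differ. The first column contains the sheet's *contacts* at the parent, and the last column its contacts at the child.

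For an endpoint $v$ of $e$ and a row $j$, let
$$z_e^{v,j}=\frac1m\sum_{l\in\mathbb Z_m}\zeta^l\cdot(\text{the contact of sheet }l\text{ at }v\text{ in row }j).$$
For a vertex $v$ of level $k$ with parent edge $e$, and $j\le w_k$, let
$$Z_v^j=\Big(\overline{z_e^{v,j}}\Big)^{g_e}\prod_{e'\text{ a child edge of }v}z_{e'}^{v,j}.\tag{4}$$
At the port the first factor is omitted. All these numbers lie in the unit disc.

**The energies.** Let $f(Z)=\max\{0,-\operatorname{Re}Z-|\operatorname{Im}Z|\}$. This function is $\sqrt2$-Lipschitz. If $Z$ makes an angle $\theta\in[0,\pi]$ with the negative real axis, then $f(Z)=|Z|\max\{0,\cos\theta-\sin\theta\}$. This is nonincreasing in $\theta$ and vanishes for $\theta\ge\pi/4$. Define
$$E_e=-100\,m\sum_j|z_e^{v,j}|\quad(v\text{ the child end of }e),\qquad E_v^\phi=m\sum_jf(\zeta^\phi Z_v^j).$$
For $v\ne o$ put $E_v=E_v^0$. Flipping a contact changes these energies by at most $C$. At level $k$ we have
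$$|E_v^\phi-E_v^{\phi'}|\le9w_k|\phi-\phi'|.\tag{5}$$

### 3.3 A counter

Let $Y=2\cdot4^{k_0}$. The graph $\mathcal M$ has *nodes* $0,\dots,Y$. For each $y<Y$ it has a *plus arc* directed from $y$ to $y+1$, and a *minus arc* directed from $y+1$ to $y$. Each arc is a path of $mL$ steps. Position $h\in\{0,\dots,mL\}$ on an arc of sign $\pm$ has *phase* and *sensor value*
$$\tau=h/L\pmod m,\qquad s=\pm\sin\big(\pi h/(mL)\big).$$
Both vanish at nodes.

Since $L$ is even, $\mathcal M$ arises from a simple graph by subdividing every edge once. Give the counter one spin for each vertex of that simple graph. Call the indicator vectors of its vertices and of its edges *valid*. Single flips between valid configurations are then exactly the steps of $\mathcal M$, taken in either direction. On invalid configurations set $\tau=s=0$.

Each counter is attached to the port of its own battery. With $t=\tau-\lfloor\tau\rfloor$, the port energy is defined by
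$$e^{-E_o}=(1-t)\,e^{-E_o^{\lfloor\tau\rfloor}}+t\,e^{-E_o^{\lfloor\tau\rfloor+1}}.\tag{6}$$

### 3.4 The probe and the Hamiltonian

The probe consists of two blocks $\mathsf A,\mathsf A'$ of $r+2$ qubits. Each carries the code with stabilizers $X^{\otimes(r+2)}$ and $Z^{\otimes(r+2)}$, which has $r$ pairs of logical Paulis $\bar X_j,\bar Z_j$. Let $a_1,\dots,a_{2r}$ be the parities $\bar X_j\otimes\bar X_j$ and $\bar Z_j\otimes\bar Z_j$ on $\mathsf A\mathsf A'$.

Together with the four stabilizers, these are $2r+4$ independent commuting Paulis. Their joint eigenbasis, tensored with the spin basis, is the basis required in Section 2.

Let $V$ be the number of blocks outside their code space, plus the sum of the Hamming distances of the counters from validity. A move changes $V$ by at most one. If $V>0$, some move lowers it. If $V=0$, every probe move raises it. The total energy is
$$E=\sqrt m\cdot\#\{\text{broken bonds}\}+\sum_eE_e+\sum_vE_v+\Lambda V-J\sum_{i=1}^{2r}a_is_i,$$
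where the sums over edges and vertices include all batteries. Only the last sum crosses the boundary of $\mathsf A$. Hence $H=E/\beta$ satisfies $\beta\|\partial_{\mathsf A}H\|\le2rJ=\delta$.

**Embedding in $\mathbb Z^3$.** Index the level-$k$ cables by $\mathbf i\in\{0,\dots,B^{k-k_0}-1\}^2$, with parent $\lfloor\mathbf i/B\rfloor$. Draw each as a segment from the end of its parent to $(2^k\mathbf i,M^k)$, starting the first cable at the origin. Space its vertices equally along the segment, at distance $\Theta(w_k)$.

On this segment, the horizontal position divided by the height stays in the square $B^{1-k}(\lfloor\mathbf i/B\rfloor+[0,1]^2)$. For $k>k_0$ the height is at least $M^{k-1}$, so this square corresponds to a width of at least $2^{k-1}\gg w_k$. Thus a ball of radius $O(w_k)$ near the segment meets boundedly many cables.

Place the columns of each sheet evenly along its edge, with the first and last at the endpoints, and displace row $j$ by $(j,0,0)$. Superimpose the batteries, and place the counters and probe at the origin. The density of qubits and the diameter of each term are at most $C_L$. After a constant dilation, the qubits occupy distinct lattice sites.

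Take the largest $K$ that fits in the given cube, and leave the unused qubits free. Then $n\le C_LM^{3K}$. Since $bM=M^3/4$, for large $B$ and then large $n$ we have
$$n^{1-\delta}\le2^{-70K}(bM)^K.\tag{7}$$
The nonidentity Pauli coefficients of $E$ are bounded independently of $K$. Let $\beta_0$ be such a bound.

### 3.5 The initial state

The *sign* of a sheet is the majority of its contacts, with ties decided by its first contact. Let $z_e=m^{-1}\sum_l\zeta^l\operatorname{sign}(\text{sheet }l)$. Define $Z_v$ from the $z_e$ as in (4), with an extra factor $\zeta^\tau$ at a port. The *charge* is
$$N=\sum_v\alpha_v\operatorname{Arg}Z_v,\qquad\operatorname{Arg}\in(-\pi,\pi],\quad\operatorname{Arg}0=0.$$

Let $\sigma_0$ be the diagonal state $\nu_0\propto\rho\,e^N$. It is the Gibbs state of $H-N/\beta$, and $N$ does not involve the probe. The area law of [WVHC08] therefore proves part 1 of Theorem 1.1. Write $\nu_t$ for the evolved distribution and $\bar\nu$ for its average over $[0,T]$.

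## 4 The battery holds its charge

The goal of this section is the following bound, which is uniform in $K$ and $T$.

**Lemma 4.1.** We have $\mathcal E(\bar\nu)\le b^{-k_0}$ and $D(\bar\nu\|\nu_0)\le T$. Moreover, $\nu_t(V>0)\le C_Le^{-\Lambda}$ for all $t$.

Call a vertex $v$ *critical* if some edge at $v$ has $|z_e|\le1/10$, or if $Z_v$ is within angle $100/m$ of the negative real axis.

Suppose neither endpoint of $e=(u,v)$ is critical. A flip on $e$ moves $z_e$ by at most $2/m$, so it turns $z_e$ through an angle $\theta$ with $|\theta|<32/m$. It therefore changes $N$ by $\alpha_u\theta-g_e\alpha_v\theta=0$. Leaks in a battery thus require a critical vertex.

Let $S(v)$ be the set of spins on edges incident to $v$ or to a neighbor of $v$.

**Lemma 4.2 (Critical vertices force dissipation).** For every distribution $\nu$ and every vertex $v$ of level $k$,
$$\nu(v\text{ is critical})\le M^{-100k}+\Xi_k\,\mathcal E_{S(v)}(\nu).$$

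We first deduce Lemma 4.1.

*Proof of Lemma 4.1.* Counter and probe moves change $E-\Lambda V$ and $N$ by at most $C_L$, and $V\le C_L$. By Lemma 2.1,
$$\frac d{dt}\nu_t(V)\le-\frac{\nu_t(V)}{C_L}+C_Le^{-\Lambda}.$$
Conditioning on the battery spins gives $\nu_0(V)\le C_Le^{-\Lambda}$. This proves the last assertion. It follows that counter and probe moves starting or ending in $\{V>0\}$ have total expected rate at most $C_Le^{-\Lambda}$.

Put $\Gamma=\sum_P\kappa_P(\nabla_PN)^2$. A flip on an edge at $v$ changes $N$ by $O(\alpha_v)$, and by zero unless an endpoint is critical. A valid counter step changes $N$ by $O(\alpha_o)$, and by $O(1/L)$ unless its port is critical. Hence, writing $k$ for the level of $v$,
$$\nu_t(\Gamma)\le\sum_v\Xi_k4^{-k}\,\nu_t(v\text{ is critical})+C_mL^{-2}+C_Le^{-\Lambda}.$$
There are at most $4rM^{3k}$ vertices of level $k$, and each spin belongs to at most $C$ sets $S(v)$. Lemma 4.2 and (3) now give
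$$\nu_t(\Gamma)\le\mathcal E(\nu_t)+b^{-k_0}.$$
This is where the gears are used: the factor $4^{-k}$ absorbs $\Xi_k$.

By reversibility,
$$\frac d{dt}D(\nu_t\|\nu_0)=-\frac12\sum_{P,x}\rho\,\kappa_P\,\nabla_P(\psi^2)\,\big(\nabla_P\ln\psi^2-\nabla_PN\big).$$
We use the elementary inequalities $\nabla_P(\psi^2)\nabla_P\ln\psi^2\ge4(\nabla_P\psi)^2$ and
$$|\nabla_P(\psi^2)\nabla_PN|\le(\nabla_P\psi)^2+\tfrac12\big(\psi(x)^2+\psi(Px)^2\big)(\nabla_PN)^2 .$$
They bound the derivative by $-3\mathcal E(\nu_t)+\frac12\nu_t(\Gamma)\le-\mathcal E(\nu_t)+b^{-k_0}$. Integrate from $D(\nu_0\|\nu_0)=0$, and use $D\ge0$ and the convexity of $\mathcal E$ and $D$. ∎

### 4.1 Moving whole sheets

A *sheet move* either flips every spin of one sheet or exchanges two sheets on the same edge. It preserves the number of broken bonds.

**Lemma 4.3.** Let $U$ be a fixed sequence of sheet moves at levels at most $k+1$, involving each sheet at most $C_m$ times. Let $S$ be the set of spins involved. Suppose that for every starting configuration in a set $G$, the energy after each move exceeds its initial value by at most $C\sqrt m\,w_k$. Then, for every $\nu$,
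$$\|1_G(\psi-\psi\circ U)\|^2\le\Xi_k|S|\,\mathcal E_S(\nu).$$

*Proof.* Perform each sheet move one grid position at a time, in row order. Only $O(w_k)$ bonds join the processed and unprocessed parts, and only $O(w_k)$ contacts change. So during the move the energy changes by at most $C\sqrt m\,w_k$.

Thus $U$ is a composition of elementary maps $F$, each flipping one spin or exchanging two. Every partial composition $W$ is a bijection with $\rho(x)\le\Xi_k\rho(Wx)$ on $G$.

An exchange acts either trivially or as two flips, and a flip changes the energy by at most $C\sqrt m$. Therefore $\|\psi-\psi\circ F\|^2$ is at most $C_m$ times the dissipation on the spins of $F$. Telescope, change variables by $W$ in each term, and apply Cauchy–Schwarz. ∎

A *rotation* of $e$ shifts its sheets cyclically by one place, in either direction. It multiplies $z_e$ and every $z_e^{v,j}$ by $\zeta^{\pm1}$. It preserves all energy terms except those of the two endpoints.

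We implement a rotation by $m-1$ exchanges of consecutive sheets. At every stage, all but one of the sheets have moved by at most one place. So each $z_e^{v,j}$ has moved by $O(1/m)$, and the energy by at most $Cw_k$ on an edge of level $k$. This holds for every configuration.

### 4.2 Proof of Lemma 4.2

Write $w=w_k$. The sheets in $S(v)$ have widths within one of $w$, and there are at most $Cm$ of them. The *roughness* $d$ of a sheet is the number of its contacts that differ from its sign.

**Step 1: One sheet.** We claim that, whatever the configuration outside a sheet,
$$\rho\big(e^{\sqrt m\,d/4}\mid\text{outside}\big)\le e^{Cw}.\tag{8}$$
The conditional law is within a factor $e^{Cw}$ of the Ising model with only the bond energy, so it suffices to treat that model.

Call two bonds adjacent if they lie on a common unit square. Let $\gamma$ be the union of the clusters of broken bonds that contain a perimeter bond. Every square contains an even number of bonds of $\gamma$. Hence $\gamma$ is the set of broken bonds of a configuration $y$, which agrees with the sheet on the perimeter up to a global sign.

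Multiplying by $y$ repairs exactly these bonds, so a given $\gamma$ has probability at most $e^{-\sqrt m|\gamma|}$. Since $\gamma$ together with the perimeter is connected, there are at most $C^{h+w}$ choices of size $h$.

Finally, $d\le2|\gamma|$. This is trivial if $|\gamma|$ is at least the width. Otherwise $y$ is constant on some column, so all rows containing no bond of $\gamma$ carry the same sign. Summing over $\gamma$ proves (8).

The conditional dynamics of a sheet also has relaxation time at most $\Xi_k$, by the usual canonical-path argument [BKMP05]. Indeed, pass from one configuration to another by changing spins in row order. At a given step, the current hybrid and the complementary hybrid determine both endpoints. Their total energy differs from that of the endpoints by at most $C\sqrt m\,w$, which bounds the congestion by $\Xi_k$.

**Step 2: Many sheets.** Let $\Pi_S$ resample a sheet $S$ from its conditional law under $\rho$. Since $\sqrt{\Pi_S\psi^2}\ge\Pi_S\psi$, the relaxation bound gives
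$$\|\sqrt\nu-\sqrt{\nu\Pi_S}\|_{\ell^2}^2\le2\rho\big(\Pi_S\psi^2-(\Pi_S\psi)^2\big)\le\Xi_k\mathcal E_S(\nu).$$
Let $\nu'$ result from resampling each sheet of $S(v)$ once, in turn. Hellinger distance is a metric and contracts under Markov kernels. Hence $\|\sqrt\nu-\sqrt{\nu'}\|_{\ell^2}^2\le\Xi_k\mathcal E_{S(v)}(\nu)$.

Call a configuration *smooth* if the total roughness in $S(v)$ is at most $C_1\sqrt m\,w$. By (8), applied successively, $\nu'(\text{not smooth})\le e^{Cmw-C_1mw/4}$. For a suitable $C_1=C_1(B)$ this is at most $e^{-mw}$. Consequently
$$\nu(\text{not smooth})\le2e^{-mw}+\Xi_k\mathcal E_{S(v)}(\nu).\tag{9}$$

**Step 3: A smooth critical configuration can descend.** Let $e$ join $v$ to a neighbor $u$. Sheet moves on $e$ preserve smoothness and change only $E_e+E_u+E_v$. On smooth configurations this sum is within $C\sqrt m\,w$ of $mwF$, where
$$F=-100|z_e|+f(Z_u)+f(Z_v).$$
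Indeed, each minority contact contributes $O(1)$, unequal widths contribute $O(m)$, and the interpolation (6) contributes $O(w)$.

We find moves along which $F$ rises by at most $O(1/m)$ and finally falls by at least $c$.

*Case I: some edge $e$ at $v$ has $|z_e|\le1/10$.* Write $z_e=|z_e|\omega$ with $|\omega|=1$, and put $t_l=\operatorname{sign}(\text{sheet }l)\operatorname{Re}(\bar\omega\zeta^l)$. The mean of $t_l$ is at most $1/10$. The mean of $|t_l|$ is at least the mean of $t_l^2$, which is $1/2$. So the negative part of $t_l$ has mean at least $1/5$, and at least $m/10$ indices have $t_l\le-1/10$.

Flip these sheets one at a time. After $h$ flips, $|z_e|$ has grown by at least $h/(5m)$, while $z_e$ has moved by at most $2h/m$. The two $f$ terms have changed by at most $9h/m$ in total. Thus $F$ has fallen by at least $11h/m$.

*Case II: every edge at $v$ has $|z_e|>1/10$.* Then $|Z_v|\ge10^{-b-2}$, and $Z_v$ is within angle $100/m$ of the negative axis. Take any edge $e$ at $v$. Rotate it $\lceil m/16\rceil$ times, in a direction that initially does not turn $Z_u$ toward the negative axis. If $Z_u\ge0$, use either direction.

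Each of $Z_u,Z_v$ turns through a total angle between $\pi/8$ and $\pi/2$. So $f(Z_u)$ never increases. The term $f(Z_v)$ starts at $(1-O(1/m))|Z_v|$, never exceeds $|Z_v|$, and ends below $0.7|Z_v|$.

**Step 4: Conclusion.** In both cases the energy rises by at most $C\sqrt m\,w$ and finally falls by at least $cmw$. The sequence $U$ used comes from a list of at most $C_m$ possibilities. If $G$ is the set of smooth critical configurations using a given $U$, Lemma 4.3 gives
$$\nu(G)\le2\|1_G\,\psi\circ U\|^2+2\|1_G(\psi-\psi\circ U)\|^2\le2e^{-cmw}+\Xi_k\mathcal E_{S(v)}(\nu).$$
Sum over the list, add (9), and use (3). ∎

## 5 The voltage reaches the port

Fix one battery. For a non-port vertex $v$, a cable $\mathsf c$ and $i\in\{-1,0,1\}$, define
$$R_v=e^{E_v-E_v^1},\qquad X_{\mathsf c}=\frac1{|\mathsf c|}\sum_{v\in\mathsf c}R_v,\qquad Q_i=e^{E_o-E_o^{\lfloor\tau\rfloor+i}}.$$
By (5), these are at most $\Xi_k$ at level $k$. The average $X_{\mathsf c}$ measures the voltage of the cable. Its intended value at level $k$ is
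$$\chi_k=\exp(-2\pi\,2^{-k}/m),\qquad\text{so that}\quad\chi_k=\chi_{k+1}^2 .$$
Write $\chi=\chi_{k_0}$. The counter will use the battery only through the following estimate.

**Lemma 5.1.** Let $n$ be large and $T\le n^{1-\delta}$. For $i\in\{0,1\}$ and every function $\Psi$ of the counters and probe with $|\Psi|\le1$,
$$\big|\bar\nu\big((Q_i-\chi Q_{i-1})\Psi\big)\big|\le2^{-25k_0}.$$

*Proof.* All dissipations are evaluated at $\bar\nu$. Let $\mathcal E_{\mathsf c}$ be the dissipation on the parent edges of the vertices of $\mathsf c$. Choose a uniformly random descending sequence of cables $\mathsf c_{k_0},\dots,\mathsf c_K$, and let $\mathbb E$ average over this sequence and over $\bar\nu$. Lemma 4.1 gives $\mathbb E\,\mathcal E_{\mathsf c_k}\le b^{-k}$.

**Step 1: Consecutive cables.** Let $u$ lie in a level-$k$ cable $\mathsf c$, and let $v\ne v'$ lie in a child cable $\mathsf c'$. Rotate once each edge on the path from $u$ to the first vertex of $\mathsf c'$. Then rotate once each edge from that vertex to $v$, and likewise to $v'$.

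The resulting map $U$ multiplies every $Z_u^j$ by $\zeta$, and every $Z_v^j$ and $Z_{v'}^j$ by $\zeta^{-1}$. It preserves these variables at all other vertices. Hence
$$\rho(x)R_u(x)=\rho(Ux)R_v(Ux)R_{v'}(Ux).$$
After each rotation, at most three vertices have shifted phases, each by at most two units. By (5), Lemma 4.3 applies with $G$ the whole configuration space, and $\|\psi\circ U\|\le\Xi_k$. For any $U$-invariant $\Psi$ bounded by $\Xi_k$, Cauchy–Schwarz gives
$$\big|\bar\nu((R_u-R_vR_{v'})\Psi)\big|=\big|\rho\big(R_u\Psi(\psi^2-\psi^2\circ U)\big)\big|\le\Xi_k\sqrt{M^k(\mathcal E_{\mathsf c}+\mathcal E_{\mathsf c'})}.\tag{10}$$

The square $(X_{\mathsf c}-X_{\mathsf c'}^2)^2$ is an average of products of two factors of the form $R_u-R_vR_{v'}$. The six vertices are distinct in all but an $O(1/\ell_k)$ fraction of the terms. When they are distinct, (10) applies with the second factor as $\Psi$. Since $M/b=2/B$, for large $B$ we obtain
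$$\mathbb E\big(X_{\mathsf c_k}-X_{\mathsf c_{k+1}}^2\big)^2\le\Xi_k\big(M^{-k}+(2/B)^{k/2}\big)\le2^{-60k}.\tag{11}$$
This is the step that needs three dimensions: the number of cables grows much faster than their length.

**Step 2: The last level stays charged.** Let $\nu_0'$ be $\nu_0$ with the port terms deleted from $E$ and $N$. These terms are bounded independently of $K$, so $D(\bar\nu\|\nu_0')\le T+C_L$.

Condition $\nu_0'$ on an orbit of the group of all rotations, with representative $x_0$. We can sample from the orbit as $Ux_0$, choosing $U$ with probability proportional to $\nu_0'(Ux_0)$. The map from $U$ to its phase shifts $\phi_v\in\mathbb Z_m$ at the non-port vertices is triangular, with diagonal entries $-1$ or $-2$. It is a bijection because $m$ is odd.

The shifts are therefore independent, with weights
$$\exp\big(-E_v^{\phi_v}(x_0)+\alpha_v\operatorname{Arg}(\zeta^{\phi_v}Z_v(x_0))\big).$$
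The ratio of the weight at $\phi_v+1$ to the weight at $\phi_v$ is
$$\tilde R_v=R_v\exp\big(\alpha_v(\operatorname{Arg}(\zeta Z_v)-\operatorname{Arg}Z_v)\big).$$
Given the orbit, the variables $\tilde R_v$ at level $K$ are thus independent, have mean one, and lie in $[0,\Xi_K]$.

Let $\tilde X_{\mathsf c}$ be their average on a cable. Hoeffding's inequality shows that $\exp(\ell_K(\tilde X_{\mathsf c}-1)^2/\Xi_K^2)$ has conditional mean at most $3$. Apply the entropy inequality $\bar\nu(F)\le D(\bar\nu\|\nu_0')+\ln\nu_0'(e^F)$ to the sum of these exponents over the level-$K$ cables. With (7), for large $K$ this gives
$$\mathbb E(\tilde X_{\mathsf c_K}-1)^2\le\Xi_K\left(\frac{b^{k_0}(T+C_L)}{(bM)^K}+M^{-K}\right)\le2^{-62K}.$$

Unless $v$ is critical, $R_v=\chi_K\tilde R_v$. By Lemmas 4.1 and 4.2, the expected fraction of critical vertices at level $K$ is at most $M^{-100K}+\Xi_K(bM)^{-K}$. Hence $\mathbb E|X_{\mathsf c_K}-\chi_K|\le2^{-30K}$.

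**Step 3: Back to the first cable.** Put $d_k=\min\{1,|X_{\mathsf c_k}-\chi_k|\}$. Since $\chi_k=\chi_{k+1}^2\le1$,
$$d_k\le|X_{\mathsf c_k}-X_{\mathsf c_{k+1}}^2|+3d_{k+1}.$$
By (11) and Step 2, $\mathbb E\,d_{k_0}\le\sum_{k\ge k_0}3^{k-k_0}2^{-30k}$. Therefore $\bar\nu(|X_{\mathsf c_{k_0}}-\chi|)\le\Xi_{k_0}2^{-30k_0}$.

**Step 4: The port.** Let $U$ rotate each edge from $o$ to a vertex $v$ of the first cable. It fixes the counters and probe, and
$$\rho(x)Q_i(x)=\rho(Ux)Q_{i-1}(Ux)R_v(Ux).$$
As in (10), $|\bar\nu((Q_i-Q_{i-1}R_v)\Psi)|\le\Xi_{k_0}(2/B)^{k_0/2}$. Average over $v$ and apply Step 3. ∎

## 6 From voltage to entanglement

A counter *reports* $+1$ if it is at a node smaller than $Y/2$, or inside an arc between nodes at most $Y/2$. Otherwise it reports $-1$. Set $T_0=2L^3$.

**Lemma 6.1 (The counters read the parities).** For large $n$ and $T_0\le T\le n^{1-\delta}$, each counter $i$ satisfies
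$$\bar\nu(V=0\text{ and counter }i\text{ does not report }a_i)\le2^{1-k_0}.$$

*Proof of Theorem 1.1.* Part 1 was proved in Section 3. By Lemmas 4.1 and 6.1, except with probability $(4r+1)2^{-k_0}$, both blocks are in their code spaces and all reports are correct.

Apply the following channel to $\bar{\mathsf A}$. Measure the counters. Apply the logical Pauli on $\mathsf A'$ that flips exactly the parities reported as $-1$. Then discard everything except $\mathsf A'$.

When the reports are correct and $V=0$, the result is the pure state in which all stabilizers and parities equal $+1$. This state consists of $r$ encoded Bell pairs and has mutual information $2r\ln2$. Its dimension depends only on $r$. For large $k_0$, continuity of entropy and data processing give part 2. ∎

*Proof of Corollary 1.2.* Let $\mathsf F$ consist of the probe and counters, and let $H_{\mathsf F}$ be the sum of the terms supported there. This finite system does not depend on $n$. The preceding proof uses only the marginal of $\bar\sigma_T$ on $\mathsf F$, so that marginal violates the area law by at least $2r\ln2-3\delta>1$.

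All terms of $H$ commute, and those touching $\mathsf A$ lie in $\mathsf F$. So $H$ and $H_{\mathsf F}$ have the same generators $\mathcal L_i$ for $i\in\mathsf A$. Applying (2) to $H_{\mathsf F}$ shows that some such $\mathcal L_i$ has trace norm at least $e^{-\mu|\mathsf A|/\lambda}$ on the marginal. Trace-norm duality supplies $O$. ∎

### 6.1 Proof of Lemma 6.1

Fix a counter, with parity $a$. We treat $a=+1$. The case $a=-1$ is identical after the reflection $y\mapsto Y-y$, which preserves $\tau$ and negates $s$. Put $\eta=2^{-24k_0}$ and
$$p(\xi)=\bar\nu(V=0,\ a=+1,\ \text{the counter is at }\xi),\qquad\xi\in\mathcal M .$$
The *current* along a step of $\mathcal M$ is the net probability flux along it within the event $\{V=0,a=+1\}$. Implied constants in this proof are absolute.

**Step 1: Currents are almost conserved.** Since $\bar\nu$ is a time average, the net flux out of any event has absolute value at most $1/T$. Every move into or out of $\{V=0,a=+1\}$ changes $V$, and such moves have total expected rate at most $C_Le^{-\Lambda}$. So the net current across every cut of $\mathcal M$ is at most $L^{-3}$ in absolute value.

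Consider the two arcs between $y$ and $y+1$, each in its own direction. Any two of their steps form a cut. Thus all their currents equal a common value $\mathcal J_y$, up to $L^{-3}$.

**Step 2: A formula for the current.** At position $h$ of an arc, write $h/L=i+t$ with $i$ an integer and $0\le t<1$. Define
$$W_h=e^{Js}\chi^i(1-t+t\chi).$$
These weights lie in $[1/2,2]$. We have $W_0=1$ and $W_{mL}=q$, where $q=\chi^m=e^{-2\pi2^{-k_0}}$.

By (6), a forward step has energy change $\Delta$ given by
$$e^{-\Delta}=e^{J(s'-s)}\Big(1+\frac{Q_1-Q_0}L\Big),$$
where $s'$ is the new sensor value. The identity $(1-t)Q_0+tQ_1=1$ gives
$$Q_1-Q_0=\frac{\chi-1+(Q_1-\chi Q_0)}{1-t+t\chi}.$$
Thus $e^{-\Delta}$ equals $W_{h+1}/W_h$ plus a multiple of $Q_1-\chi Q_0$. The coefficient is $O(1/L)$ and depends only on the step. Backward steps are treated in the same way, using $Q_0-\chi Q_{-1}$ when $t=0$.

Both $X$ and $Y$ jumps flip a spin, so the step has rate $2\kappa(\Delta)$. The symmetry of $\kappa$ gives $\kappa'(0)=-\kappa(0)/2$. Therefore
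$$2\kappa(\Delta)=\kappa(0)(1+e^{-\Delta})+O(\Delta^2),\qquad|\Delta|\le\Xi_{k_0}/L .$$
Writing $p_h$ for $p$ at position $h$, the current from $h$ to $h+1$ is consequently
$$\kappa(0)(W_h+W_{h+1})\Big(\frac{p_h}{W_h}-\frac{p_{h+1}}{W_{h+1}}\Big)+\mathrm{err}_h.\tag{12}$$
Apply Lemma 5.1, choosing $\Psi$ to incorporate the signs of the errors. Since $\mathcal M$ has degree at most four, the sum of $|\mathrm{err}_h|$ over all steps of all arcs is at most
$$O(2^{-25k_0}/L)+\Xi_{k_0}/L^2\le\eta/L .$$

**Step 3: The drift.** Let
$$\Omega_\pm=\sum_{h=0}^{mL-1}\frac1{\kappa(0)(W_h+W_{h+1})}=\Theta(mL)$$
be the resistances of a plus arc and a minus arc. Each summand of $\Omega_-$ is at least the corresponding summand of $\Omega_+$. In the middle half of the arc it is larger by a factor of at least $e^J$. Hence $\Omega_--\Omega_+\ge cJmL$.

Divide (12) by $\kappa(0)(W_h+W_{h+1})$ and sum along each arc. By Step 1,
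$$p(y)-\frac{p(y+1)}q=\mathcal J_y\Omega_++O(\eta/L),\qquad p(y+1)-\frac{p(y)}q=\mathcal J_y\Omega_-+O(\eta/L).$$
Eliminating $\mathcal J_y$ gives $p(y+1)=\vartheta\,p(y)+O(\eta/L)$, where $\vartheta>0$ and
$$1-\vartheta=\frac{(1-q)(\Omega_--\Omega_+)}{q\Omega_++\Omega_-}\ge cJ2^{-k_0}.$$

**Step 4: The probability of a wrong report.** Partial sums of (12) show that $p_h/W_h$ interpolates its two endpoint values linearly in resistance, up to $O(\eta/L)$. So an arc between $y$ and $y+1$ has mass
$$O\big(mL(p(y)+p(y+1))+m\eta\big).$$
The plus arc from node $0$ has mass at least $cmL\,p(0)-O(m\eta)$. This mass is at most one, so $mL\,p(0)=O(1)$.

By Step 3, $p(y)\le\vartheta^yp(0)+O(Y\eta/L)$. The total mass of the positions that report $-1$ is therefore
$$O\big(Y\vartheta^{Y/2}+mY^2\eta\big)=O\big(4^{k_0}e^{-cJ2^{k_0}}+m2^{-20k_0}\big)\le2^{-k_0}.$$
Adding the case $a=-1$ completes the proof. ∎

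## References

- **[BCV25]** T. Bergamaschi, C.-F. Chen, U. Vazirani. *A structural theory of quantum metastability: Markov properties and area laws.* arXiv:2510.08538.
- **[Ber26]** T. Bergamaschi. *The stationarity test: a framework for learning quantum many-body systems from their thermal states.* arXiv:2610.01074.
- **[BHBH15]** J. Bohr Brask, G. Haack, N. Brunner, M. Huber. *Autonomous quantum thermal machine for generating steady-state entanglement.* New J. Phys. 17 (2015).
- **[BKMP05]** N. Berger, C. Kenyon, E. Mossel, Y. Peres. *Glauber dynamics on trees and hyperbolic graphs.* Probab. Theory Related Fields 131 (2005).
- **[CKG23]** C.-F. Chen, M. Kastoryano, A. Gilyén. *An efficient and exact noncommutative quantum Gibbs sampler.* arXiv:2311.09207.
- **[DS84]** P. Doyle, J. L. Snell. *Random Walks and Electric Networks.* MAA, 1984.
- **[GPV88]** M. Guo, G. Papanicolaou, S. Varadhan. *Nonlinear diffusion limit for a system with nearest neighbor interactions.* Comm. Math. Phys. 118 (1988).
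- **[GtW14]** C. Govern, P. R. ten Wolde. *Energy dissipation and noise correlations in biochemical sensing.* Phys. Rev. Lett. 113 (2014).
- **[Hop74]** J. Hopfield. *Kinetic proofreading: a new mechanism for reducing errors in biosynthetic processes requiring high specificity.* PNAS 71 (1974).
- **[HS77]** R. Holley, D. Stroock. *In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state.* Comm. Math. Phys. 55 (1977).
- **[WVHC08]** M. Wolf, F. Verstraete, M. Hastings, J. I. Cirac. *Area laws in quantum systems: mutual information and correlations.* Phys. Rev. Lett. 100 (2008).
- **[WYC26]** B. Wang, Q. Ye, C.-F. Chen. *Efficient learning of quantum interactions from thermal metastable states.* arXiv:2610.01538.
- **[Yan26]** T. H. Yang. *Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test.* arXiv:2611.01520.
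- **[Yau91]** H.-T. Yau. *Relative entropy and hydrodynamics of Ginzburg–Landau models.* Lett. Math. Phys. 22 (1991).

## Appendix A. Proof of Proposition 1.3

Here $H$ is any lattice Hamiltonian and $\rho$ is its Gibbs state. For a Pauli jump $P$, let $\mathcal L_P$ be its generator and $\hat P(\omega,t)=e^{\mathrm iHt}\hat P(\omega)e^{-\mathrm iHt}$. For a full-rank state $\sigma$, put
$$\mathsf{FI}_P=-\operatorname{tr}\big[\mathcal L_P[\sigma](\ln\sigma-\ln\rho)\big],\qquad\mathsf{ADB}_P=\iint\gamma(\omega)g(t)\|\Theta(\omega,t)\|_2^2\,d\omega\,dt .$$
Here $\gamma$ is the Metropolis weight, $g(t)=1/(\beta\cosh(2\pi t/\beta))$, and
$$\Theta(\omega,t)=\hat P(\omega,t)\sqrt\sigma-\sqrt\sigma\,\rho^{-1/2}\hat P(\omega,t)\rho^{1/2}.$$

By [BCV25, Theorems B.1 and C.1], restated in [Ber26, Sections 2 and 6.1], we have $\mathsf{FI}_P\ge0$ and, for an absolute constant $C$,
$$\mathsf{ADB}_P\le C\,\mathsf{FI}_P\Big(1+\ln_+\frac{C\|\ln\sigma-\ln\rho\|^2}{\mathsf{FI}_P}\Big).$$

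We also use the following implication, which goes back to [BCV25]:
$$\|\mathcal L_P[\sigma]\|_1=O\big(\sqrt{\mathsf{ADB}_P}\big).\tag{13}$$
To verify it, take a Hermitian $O$ of norm one. The Dirichlet form identity in [Ber26, Section 2] writes $-\operatorname{tr}[O\mathcal L_P[\sigma]]$ as
$$\iint g(t)h(\omega)\operatorname{tr}\Big[[\hat P(\omega,t),O]^\dagger\big(\sqrt\sigma\,\Theta(\omega,t)-\Theta(-\omega,t)^\dagger\sqrt\sigma\big)\Big]d\omega\,dt,$$
where $h(\omega)=e^{-1/8-\beta|\omega|/2}$. Now use Cauchy–Schwarz, the bound $h(\omega)^2\le e^{1/4}\gamma(\pm\omega)$, and the Parseval identities $\int\hat P^\dagger\hat P\,d\omega=\int\hat P\hat P^\dagger\,d\omega=I$. This gives (13).

Suppose that $\|\mathcal L[\sigma]\|_1\le n^{-1-\delta}$, and apply these facts to $\sigma'=(\sigma+\rho)/2$. Since $\rho/2\le\sigma'\le I$, we have $\|\ln\sigma'-\ln\rho\|=O(n)$. Hölder's inequality gives $\sum_P\mathsf{FI}_P=O(n^{-\delta})$. A term $-\mathrm i[H,\cdot]$ in the generator would contribute zero to this trace.

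Thus $\mathsf{ADB}_P=O(n^{-\delta}\ln n)$ for every $P$. Finally $\mathcal L_P[\sigma]=2\mathcal L_P[\sigma']$, so (13) yields
$$\max_i\|\mathcal L_i[\sigma]\|_1=O\big(n^{-\delta/2}\sqrt{\ln n}\big)\le n^{-\delta/3}$$
for large $n$. ∎
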